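\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\alo}{\underline{\alpha}}
\newcommand{\ahi}{\overline{\alpha}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\allowdisplaybreaks

\begin{document}

\title{\Large\textbf{Balanced Group Effects in Difference-in-Differences:\\
A Third-Order Minimax Rate under Smooth Designs}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
The Balanced Group Average Treatment Effect on the Treated (BGATT) depends on two pairs of nuisance functions. One pair adjusts for untreated trends, and the other balances a subset of the covariates across groups. The bias of the cross-doubly robust score has one term for each pair, which suggests that the harder pair sets the best attainable rate. We show that it need not. Assume bounded outcomes and overlap. With $K$ balancing cells, $k$ finer covariate cells and uniform regression designs, the minimax mean squared error is of order $\min\{1,n^{-1}(1+K/n)(1+k/n)\}$, so the costs of the two pairs multiply. Uniformly consistent estimation can be impossible even though revealing any one nuisance function permits the rate $n^{-1/4}$. For continuous covariates with unknown but sufficiently smooth design densities, we find the minimax rate, up to constants, for all values of the four H\"older--Zygmund indices. It contains a third-order term. On an open set of indices below the root-$n$ threshold, this term is polynomially larger than the classical rates of both pairs.
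\end{abstract}

\section{Introduction}

Comparing treatment effects across groups in a Difference-in-Differences (DiD) design involves two covariate corrections. Untreated trends are adjusted for covariates $X$, and the resulting effects are averaged over a common distribution of a subvector $W$. \citet{BHJ} formalize this as the BGATT and its difference across groups, the DiBGATT. Their score uses a treatment propensity $e$, an untreated trend $m$, a group propensity $p$ and a conditional effect $\Delta$. They bound its bias by a multiple of
\begin{equation}\label{eq:rem}
\|\hat e-e\|_2\,\|\hat m-m\|_2+\|\hat p-p\|_2\,\|\hat\Delta-\Delta\|_2,
\end{equation}
and their root-$n$ theory requires both products to be $o_p(n^{-1/2})$.

This paper asks how much better any estimator can do. For a single pair of nuisance functions and a smooth design, the answer is the rate of \citet{R08,R09}. Since \eqref{eq:rem} is additive, it is natural to expect that the minimax rate for BGATT is the slower of two such rates. We show that this is false and find the correct rate. Throughout, outcomes are bounded and overlap holds.

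The first contribution concerns discrete covariates with uniform regression designs. If $W$ takes $K$ values and $X$ takes $k$ values, balancing alone inflates the parametric mean squared error by $1+K/n$, and adjustment alone by $1+k/n$. Together they inflate it by the \emph{product}, until it reaches constant order. The lower bound comes from an example with three kinds of units, in which no two kinds carry any information about the sign of the effect.

The second contribution is the exact minimax rate for continuous covariates, when $W$ is a proper subvector of $X$ and the two design densities are sufficiently smooth. Besides $n^{-1/2}$ and the two pairwise rates, it contains a term $n^{-3/(2+\Lambda)}$, where $\Lambda$ is an explicit function of the dimensions and of all four smoothness indices. On one critical set of indices this term carries a power of $\log n$, which we also determine. The minimax exponent can come arbitrarily close to three quarters of what the two pairs predict, and never falls below that.

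The third contribution extends the discrete result to staggered adoption. For a calendar-time aggregate, the number of cohorts enters the cost of balancing but not the cost of adjustment.

Section~\ref{sec:lit} reviews earlier work and Section~\ref{sec:setup} fixes notation. Sections~\ref{sec:cells} and~\ref{sec:smooth} treat discrete and continuous covariates. Section~\ref{sec:stag} covers staggered adoption, and Section~\ref{sec:concl} concludes. The main proofs are in the appendix.

\section{Literature Review}\label{sec:lit}

Three lines of research are relevant: doubly robust estimation of DiD and nested parameters, minimax theory for nonlinear functionals, and lower bounds under random design.

BGATT combines the doubly robust DiD scores of \citet{SZ} and \citet{CS} with the balanced group effects of \citet{BL}. Remainders with one product per stage also arise in longitudinal models \citep{LSLC}. When only the accuracy of the nuisance estimates is known, a product remainder can be unimprovable \citep{BKW}. We instead fix a model and allow all estimators.

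For one pair with H\"older indices $\alpha,\beta$ in dimension $d$ and a sufficiently smooth design, the minimax rate is $n^{-1/2}+n^{-2(\alpha+\beta)/(2(\alpha+\beta)+d)}$ \citep{R08,R09}. \citet{MBKW} attain it by double cross-fitting when the design is known. The lower bounds use random signs on small cells, as in \citet{BM}. Our target is trilinear, but this alone does not imply a new rate: the integral of the cube of a density has the same minimax rate as the integral of its square \citep{BM,KP}. Our estimator borrows from \citet{KP} and \citet{R08} the idea of truncating a third-order statistic at several resolutions.

A rough design density can slow estimation \citep{AL,HL}. That is not the mechanism here, since our lower bounds hold when both regression designs are known and uniform. Two of our tools also appear in \citet{AL}: smooth weights whose squares sum to one, and the comparison of mixtures over the connected components of a graph on the sample. The ingredient specific to our problem is a perturbation equal to the product of two independent sign fields, on different spaces and at different scales.

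Two works are closest to ours. \citet{R16} construct higher-order estimators for monotone missing data, which have a similar nested structure. \citet{KBRW} show that the minimax rate for a conditional treatment effect mixes a regression rate with a pairwise functional rate; \citet{LN} extend this to global losses. Our rate mixes two pairwise functional rates. We know of no earlier lower bound for a nested functional that exceeds both pairwise rates under known designs.

\section{Setup and Definition of the Risk}\label{sec:setup}

We observe $n$ independent copies of $O=(Y,D,Z,X)$. Here $Y=Y_1-Y_0$ is the outcome change, $D$ is a binary treatment, $Z$ is a binary group, and $X=(W,V)$. We study group $Z=1$ and write
\begin{align*}
e(x)&=P(D=1\mid X=x,Z=1), & m(x)&=E[Y\mid D=0,Z=1,X=x],\\
p(w)&=P(Z=1\mid D=1,W=w), & \Delta(w)&=E[Y-m(X)\mid D=Z=1,W=w].
\end{align*}
Under conditional parallel trends, no anticipation and exogeneity, Proposition~1 of \citet{BHJ} identifies the BGATT as
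\[
\gamma=\gamma^B(1)=E[\Delta(W)\mid D=1].
\]
Every law used in our lower bounds is compatible with these conditions. To see this, set $Y_0=0$ and draw $Y_1(0)$, given $(X,Z)$, from the outcome distribution of the untreated.

\begin{assumption}[Boundedness and Overlap]\label{a:ov}
For a fixed $\varepsilon\in(0,1/4]$: $|Y|\le1$, each of the four values of $(D,Z)$ has probability at least $\varepsilon$, $P(D=1\mid X,Z)\le1-\varepsilon$, and $\varepsilon\le p\le1-\varepsilon$.
\end{assumption}

The covariate spaces are finite sets or unit cubes. Densities, integrals and $L^2$ norms always refer to the uniform probability measure. The \emph{design densities} are those of the regressions defining $m$ and $\Delta$: $f_0$ is the density of $X$ given $D=0,Z=1$, and $f_1$ is the density of $W$ given $D=Z=1$.

Let $g$ be the density of $W$ given $D=1$. Among units with $D=Z=1$ and $W=w$, let $t(w,\cdot)$ be the density of $V$ and $\mu(w)$ the mean of $Y$. Bayes' rule gives
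\begin{equation}\label{eq:bayes}
g=P(Z=1\mid D=1)\frac{f_1}{p},\qquad
t=\frac{P(D=0,Z=1)}{P(D=1,Z=1)}\,\frac{e}{1-e}\,\frac{f_0}{f_1},
\end{equation}
and we have $\Delta=\mu-\int tm\,dv$ and $\gamma=\int g\Delta\,dw$. The minimax risk over a model $\cP$ is
\[
R_n(\cP)=\inf_{\hat\gamma}\sup_{P\in\cP}\{E_P(\hat\gamma-\gamma)^2\}^{1/2}.
\]
A nuisance function is \emph{revealed} if the estimator may depend on its true value. Constants in $\lesssim$ and $\asymp$ depend only on the fixed parameters of the model.

\section{Discrete Covariates: Risk and Interpretation}\label{sec:cells}

\subsection{The product formula}

Let $W$ take $K$ values and let $V$ take $k/K$ values, where $K$ and $k/K$ are even. Let $\cP_{K,k}$ consist of the laws satisfying Assumption~\ref{a:ov} with $f_0=f_1=1$.

\begin{theorem}[Costs Multiply]\label{t:cells}
With constants depending only on $\varepsilon$,
\[
R_n^2(\cP_{K,k})\asymp\min\Big\{1,\ \frac1n\Big(1+\frac Kn\Big)\Big(1+\frac kn\Big)\Big\}.
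\]
If $p$ is revealed, the formula holds without the factor $1+K/n$. If $e$, $m$ or both are revealed, it holds without the factor $1+k/n$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:cells}.\end{proof}

When $K\asymp k\asymp n^{3/2}$, no estimator is uniformly consistent. Yet revealing any one of $p,e,m$ gives the rate $n^{-1/4}$, and revealing $\Delta$ reduces the problem to a sample mean.

\subsection{Illustrative example}

Let $W$ be occupation and $V$ be region. Give each occupation a hidden sign $A(w)$ and each occupation--region cell a hidden sign $B(w,v)$. The signs are random and symmetric, with $A$ averaging to zero over $w$ and $B$ averaging to zero over $v$. Fix $\sigma\in\{-1,1\}$, and let the four values of $(D,Z)$ be equally likely. There are three kinds of units:
\begin{itemize}
\item group $0$ has occupation density $1+A/4$;
\item the treated in group $1$ have covariate density $1+AB/4$ and mean outcome change zero;
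\item the untreated in group $1$ have uniform covariates and outcome change $\pm1$ with mean $\sigma B/4$.
\end{itemize}
Then $\Delta=-\sigma A/16$ and $\gamma=-\sigma/128$.

If one kind of unit is removed, the distribution of the rest, averaged over the signs, does not depend on $\sigma$. Indeed, a change of $\sigma$ is then either irrelevant or undone by negating $B$, or both $A$ and $B$. The smallest informative configuration is a treated unit that shares its occupation with a unit of group $0$ and its cell with an untreated unit. There are about $n(n/K)(n/k)$ such triples. This explains the term $Kk/n^3$ in Theorem~\ref{t:cells}.

\section{Continuous Covariates: Rates and Estimation}\label{sec:smooth}

\subsection{The minimax rate}

Let $W\in[0,1]^q$ and $X\in[0,1]^d$ with $1\le q<d$. For $\tau>0$ define
\[
\|f\|_{C^\tau}=\|f\|_\infty+\sup_I|I|^{-\tau}\inf_{\deg\pi\le\lfloor\tau\rfloor}\ \sup_I|f-\pi|,
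\]
where $I$ ranges over subcubes, $|I|$ is the side length, and $\pi$ is a polynomial. This is the H\"older--Zygmund norm, equivalent to the H\"older norm when $\tau$ is not an integer. We use three standard facts \citep{Tr,RS}. The spaces decrease in $\tau$; $\|ff'\|_{C^\tau}\lesssim\|f\|_{C^\tau}\|f'\|_{C^\tau}$; and for positive $f$, $\|1/f\|_{C^\tau}$ is bounded in terms of $\|f\|_{C^\tau}$ and $\inf f$.

\begin{assumption}[Nuisance Smoothness]\label{a:sm}
For fixed $\alpha,\beta,\zeta,\delta>0$ and $L>1$, each of $\|e\|_{C^\alpha}$, $\|m\|_{C^\beta}$, $\|p\|_{C^\zeta}$ and $\|\Delta\|_{C^\delta}$ is at most $L$.
\end{assumption}

\begin{assumption}[Smooth Designs]\label{a:de}
For $i=0,1$, $f_i\ge\varepsilon$ and $\|f_i\|_{C^s}\le L$, where $s$ is fixed and $s\ge\max\{\alpha,\beta,\zeta,d^2/\min(1,\alpha,\beta,\delta)\}$.
\end{assumption}

Let $\cP$ be the model defined by Assumptions~\ref{a:ov}--\ref{a:de}, and let $\cP^u$ be its submodel with $f_0=f_1=1$. The threshold for $s$ is used only in the upper bound and is not optimized.

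Put $\alo=\min(\alpha,\beta)$, $\ahi=\max(\alpha,\beta)$ and $\phi(j,l)=\zeta j+\alo\max(j,l)+\ahi\, l$. Define
\begin{equation}\label{eq:LP}
\Lambda=\max\{qj+dl:\ j,l\in[0,\infty),\ (\zeta+\delta)j\le1,\ \phi(j,l)\le1\},
\end{equation}
and
\[
\Lambda_1=\frac d{\alpha+\beta},\quad\Lambda_2=\frac q{\zeta+\delta},\qquad
\rho_1=\frac2{2+\Lambda_1},\quad\rho_2=\frac2{2+\Lambda_2},\quad\rho_3=\frac3{2+\Lambda}.
\]
The exponents $\rho_1$ and $\rho_2$ are the classical ones for the pairs $(e,m)$ and $(p,\Delta)$. Evaluating \eqref{eq:LP} at its vertices gives, with $\delta'=\max(\delta,\alo)$,
\[
\Lambda=\begin{cases}
\max\Big\{\Lambda_1,\ \dfrac{q+\delta\Lambda_1}{\zeta+\delta}\Big\},&\delta\ge\alpha+\beta,\\[8pt]
\max\Big\{\Lambda_1,\ \dfrac{q+d}{\zeta+\alpha+\beta},\ \dfrac{q+d(\delta'-\alo)/\ahi}{\zeta+\delta'}\Big\},&\delta<\alpha+\beta.
\end{cases}
\]
Call the indices \emph{critical} if $\delta<\alpha+\beta$ and $(\zeta+\alo)d=\ahi q$. Set $\kappa=(1+\Lambda)/(2+\Lambda)$ in that case and $\kappa=0$ otherwise.

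\begin{theorem}[Minimax Rate]\label{t:main}
As $n\to\infty$,
\[
R_n(\cP)\asymp R_n(\cP^u)\asymp r_n:=n^{-1/2}+n^{-\rho_1}+n^{-\rho_2}+n^{-\rho_3}(\log n)^\kappa .
\]
Over $\cP^u$, the minimax rate becomes $n^{-1/2}+n^{-\rho_1}$ if $p$ is revealed, and $n^{-1/2}+n^{-\rho_2}$ if $e$, $m$ or both are revealed.
\end{theorem}
\begin{proof}See Appendices~\ref{app:lower} and~\ref{app:upper}.\end{proof}

\begin{corollary}[Size of the Interaction]\label{c:size}
In the setting of Theorem~\ref{t:main}:
\begin{enumerate}
\item[(i)] The rate is $n^{-1/2}$ if and only if $\alpha+\beta\ge d/2$ and $\zeta+\delta\ge q/2$.
\item[(ii)] $\rho_3<\min(1/2,\rho_1,\rho_2)$ if and only if $\Lambda>1+\frac32\max(\Lambda_1,\Lambda_2)$. For all $1\le q<d$, this holds on a nonempty open set of indices.
\item[(iii)] Always $\rho_3>\frac34\min(\rho_1,\rho_2)$, and $\frac34$ is the best possible constant.
\end{enumerate}
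\end{corollary}
\begin{proof}
Feasible points of \eqref{eq:LP} satisfy $qj\le\Lambda_2$ and $dl\le\Lambda_1(1-\zeta j)$, so $\Lambda<\Lambda_1+\Lambda_2$. The conditions in (i) say that $\Lambda_1,\Lambda_2\le2$, that is, $\rho_1,\rho_2\ge1/2$. They imply $\Lambda<4$ and hence $\rho_3>1/2$.

The condition in (ii) is a rearrangement of $\rho_3<\min(\rho_1,\rho_2)$. It forces $\max(\Lambda_1,\Lambda_2)>2$, and hence $\rho_3<1/2$. The inequality in (iii) follows from $\Lambda<2\max(\Lambda_1,\Lambda_2)$.

Finally, take $\beta=d/\lambda$ and $\delta=q/\lambda$, and let $\alpha,\zeta\to0$. Then $\Lambda_1,\Lambda_2\to\lambda$ and $\Lambda\to2\lambda$. Letting $\lambda\to\infty$ shows that $\frac34$ is sharp and that the set in (ii) is nonempty. It is open because $\Lambda$ is continuous.
\end{proof}

For example, $q=1$, $d=2$ and $(\alpha,\beta,\zeta,\delta)=(1,15,1,7)/80$ give $\rho_1=\rho_2=1/6$ but $\rho_3=3/20$.

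Part (i) measures the slack in \eqref{eq:rem}. With the usual nonparametric rate for each nuisance function, the two products are $o(n^{-1/2})$ when $\alpha\beta>d^2/4$ and $\zeta\delta>q^2/4$. For equal indices within each pair, the root-$n$ rate therefore needs half as much smoothness, as the one-pair theory would predict. Parts (ii) and (iii) describe where that theory stops predicting correctly.

All our lower bounds use laws with $Y=0$ in group $0$. They therefore also apply to the DiBGATT $\gamma^B(1)-\gamma^B(0)$. They are sharp for it on the submodel where $E[Y\mid D,X,Z=0]$ does not depend on $X$, since $\gamma^B(0)$ is then a difference of two means.

\subsection{Estimator construction}\label{sec:est}

\paragraph{Step 1: Subsamples and pilots.}
Form seven blocks of $\lfloor n/7\rfloor$ units. From each, keep the first $n_0=\lfloor\varepsilon n/15\rfloor$ units that satisfy a condition assigned to that block. If a block has too few, report zero. This has exponentially small probability and $|\gamma|\le2$, so we condition on its complement. The retained units then form independent i.i.d.\ samples.

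Three samples are used below: $S_g$ (condition $D=1$), $S_t$ ($D=Z=1$) and $S_m$ ($D=0,Z=1$). The other four give pilots $\tilde f_0,\tilde f_1,\tilde m,\tilde\Delta$, as described in Appendix~\ref{app:risk}.

\paragraph{Step 2: Empirical measures.}
Let $\tilde Y=Y-\tilde m(X)-D\tilde\Delta(W)$, and write $[x]$ for a unit mass at $x$. Set
\[
\hat g=\frac1{n_0}\sum_{S_g}[W_i],\quad
\hat\mu=\frac1{n_0}\sum_{S_t}\frac{\tilde Y_i[W_i]}{\tilde f_1(W_i)},\quad
\hat t=\frac1{n_0}\sum_{S_t}\frac{[X_i]}{\tilde f_1(W_i)},\quad
\hat m=\frac1{n_0}\sum_{S_m}\frac{\tilde Y_i[X_i]}{\tilde f_0(X_i)}.
\]

\paragraph{Step 3: A separate adjustment resolution for each balancing level.}
Let $r_0=\lfloor\max(\alpha,\beta,\zeta,\delta)\rfloor$. Let $Q_l$ be the $L^2$ projection onto functions of $x$ that are polynomials of degree at most $r_0$ on each dyadic cube of side $2^{-l}$. Let $U_j$ be the analogous projection for functions of $w$, with degree $2r_0$. Put $\Pi_j=U_j-U_{j-1}$, with $U_{-1}=0$. For a function $F(w)$, acting by multiplication, define
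\[
\cB_l(F)=FQ_l+Q_lF-Q_lFQ_l=F-(\mathrm{Id}-Q_l)F(\mathrm{Id}-Q_l).
\]
For bounded $F$ these operators have bounded kernels, so they act on measures. Given integers $J,l_0,\dots,l_J\ge0$, the estimator is
\begin{equation}\label{eq:est}
\hat\gamma=\langle\hat g,\tilde\Delta\rangle+\langle U_J\hat g,\hat\mu\rangle-\sum_{j=0}^J\big\langle\hat t,\ \cB_{l_j}(\Pi_j\hat g)\,\hat m\big\rangle .
\end{equation}

\begin{proposition}[Risk Bound]\label{p:risk}
Uniformly over $\cP$ and over $J,l_0,\dots,l_J$, the root mean squared error of $\hat\gamma$ is at most a constant times
\[
n^{-1/2}+2^{-(\zeta+\delta)J}+\sum_{j=0}^J2^{-\phi(j,l_j)}
+\frac{2^{qJ/2}+\max_j2^{dl_j/2}}{n}
+\Big(\frac1{n^3}\sum_{j=0}^J2^{qj+dl_j}\Big)^{1/2}.
\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:risk}.\end{proof}

\section{Extension to Staggered Adoption}\label{sec:stag}

Return to the covariates of Section~\ref{sec:cells}. There are periods $0,\dots,T$, and $G\in\{1,\dots,T,\infty\}$ is the adoption date. Put $D=\one\{G<\infty\}$ and $Y^{(h)}=Y_T-Y_{h-1}$, and define
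\begin{align*}
m_h(x)&=E[Y^{(h)}\mid D=0,Z=1,X=x],\\
\Delta(h,w)&=E[Y^{(h)}-m_h(X)\mid G=h,Z=1,W=w].
\end{align*}
The target is $\Gamma=E[\Delta(G,W)\mid D=1]$. Under the identifying conditions, with parallel trends given $(X,Z)$, this is the average of the period-$T$ group-time BGATTs, weighted by cohort size. Each cohort is balanced to its own distribution of $W$.

\begin{assumption}[Staggered Design]\label{a:st}
Each value of $(D,Z)$ has probability at least $\varepsilon$. The pair $(G,W)$ is uniform given $D=Z=1$, and $X$ is uniform given $D=0,Z=1$. For all $h\le T$ and all $x$: $|Y^{(h)}|\le1$, $\varepsilon\le P(Z=1\mid G=h,W)\le1-\varepsilon$, and $P(X=x\mid G=h,Z=1)\le\varepsilon^{-2}/k$.
\end{assumption}

\begin{theorem}[Many Cohorts]\label{t:stag}
Under Assumption~\ref{a:st}, the minimax mean squared error for $\Gamma$ is
\[
\min\Big\{1,\ \frac1n\Big(1+\frac{TK}n\Big)\Big(1+\frac kn\Big)\Big\},
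\]
up to constants depending only on $\varepsilon$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:cells}.\end{proof}

\section{Conclusion}\label{sec:concl}

Cross-double robustness separates the bias of the BGATT score into two parts, but the estimation problem does not separate. Under smooth designs, the two nuisance pairs determine when the root-$n$ rate is available. When both fall short of that threshold, their interaction can make the problem polynomially harder than either pair.

The lower bounds hold in every larger model. The upper bounds use uniform or smooth designs and, for continuous covariates, known smoothness indices. We do not determine the rate under rough designs, or the exact rate for DiBGATT when both groups have complex nuisance functions.

\appendix
\section{Proofs}

\subsection{Three priors and a testing lemma}\label{app:priors}

Take $\sigma\in\{-1,1\}$ and functions $F_g(w),F_t(x),F_m(x),F_\mu(w)$ bounded by $1/2$, with $\int F_g\,dw=0$ and $\int F_t\,dv=0$ for every $w$. Give each value of $(D,Z)$ probability $1/4$, and complete the law as follows.
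\begin{itemize}
\item If $Z=0$, then $X$ has density $1+F_g$ and $Y=0$.
\item If $D=Z=1$, then $X$ has density $1+F_t$, and $Y=\pm1$ has conditional mean $\sigma F_\mu$.
\item If $D=0$ and $Z=1$, then $X$ is uniform, and $Y=\pm1$ has conditional mean $\sigma F_m$.
\end{itemize}
Then $f_0=f_1=1$, $P(D=1\mid X,Z=0)=1/2$, and
\begin{equation}\label{eq:nuis}
\begin{gathered}
g=1+\tfrac12F_g,\qquad p=\frac1{2+F_g},\qquad e=1-\frac1{2+F_t},\\
m=\sigma F_m,\qquad \Delta=\sigma\Big\{F_\mu-\int(1+F_t)F_m\,dv\Big\}.
\end{gathered}
\end{equation}
In particular, Assumption~\ref{a:ov} holds.

A \emph{sign field of size $K$} is a random function $\sum_\lambda\xi_\lambda\varphi_\lambda$, where the $\xi_\lambda$ are independent fair signs, $|\varphi_\lambda|\le C_0$, and the sets $\{\varphi_\lambda\ne0\}$ are disjoint with measure at most $C_0/K$. We call these sets its \emph{patches}. Let $A_\nu(w)$ and $B_\nu(x)$, $1\le\nu\le M$, be independent sign fields of sizes $K_\nu$ and $k_\nu$. We require that, for all signs and every $w$,
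\begin{equation}\label{eq:orth}
\int A_\nu\,dw=\int B_\nu\,dv=0,\qquad \int A_\nu A_{\nu'}\,dw=\int B_\nu B_{\nu'}\,dv=\one\{\nu=\nu'\}.
\end{equation}
We use three priors. The first two involve a single field. The last two rows of the table follow from \eqref{eq:nuis} and \eqref{eq:orth}.
\begin{center}
\begin{tabular}{lccc}\toprule
&Adjustment&Balancing&Joint\\\midrule
$F_g$&$0$&$aA$&$\sum_\nu a_\nu A_\nu$\\
$F_t$&$aB$&$0$&$\sum_\nu b_\nu A_\nu B_\nu$\\
$F_m$&$bB$&$0$&$\sum_\nu c_\nu B_\nu$\\
$F_\mu$&$0$&$bA$&$0$\\\midrule
$\Delta$&$-\sigma ab$&$\sigma bA$&$-\sigma\sum_\nu b_\nu c_\nu A_\nu$\\
$\gamma$&$-\sigma ab$&$\sigma ab/2$&$-\frac\sigma2\sum_\nu a_\nu b_\nu c_\nu$\\\bottomrule
\end{tabular}
\end{center}
In the joint prior, $F_t$ and $F_m$ may be interchanged without changing $\Delta$ or $\gamma$. The amplitudes are positive, and small enough that the sup norms of the summands in each $F$ add up to at most $1/2$.

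Let $\mathbb P_\sigma$ be the law of the sample averaged over the signs, and let $H^2=\int(\sqrt{d\mathbb P_1}-\sqrt{d\mathbb P_{-1}})^2$. Under each prior, $|\gamma|$ is deterministic and $\sigma$ determines its sign. Total variation is at most $H$, so the usual reduction to testing gives
\begin{equation}\label{eq:lecam}
H^2\le1/4\quad\Longrightarrow\quad R_n\ge|\gamma|/2
\end{equation}
for any model containing these laws. The choice $F_\mu=1/(4\sqrt n)$, with all other perturbations zero, has $H^2\le2nF_\mu^2=1/8$. Hence $R_n\gtrsim n^{-1/2}$ in all our models, even when $p$, $e$ and $m$ are revealed.

\begin{lemma}\label{l:mix}
There is a constant $C_1$, depending only on $C_0$, with the following properties.

(i) For the adjustment or balancing prior with a field of size $K\ge C_1n$, we have $H^2\le C_1n^2(ab)^2/K$.

(ii) For either version of the joint prior, let $\theta=\max_\nu a_\nu b_\nu c_\nu$. If $K_*=\min_\nu\min(K_\nu,k_\nu)\ge C_1M^2n$, then
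\[
H^2\le C_1n^3\theta^2\sum_{\nu,\nu'}\frac1{\max(K_\nu,K_{\nu'})\max(k_\nu,k_{\nu'})}.
\]
\end{lemma}

\begin{proof}
Constants $C$ depend only on $C_0$. Relative to the law with all perturbations zero, each unit has density $1+F(X)$ or $1+\sigma YF(X)$, with $F$ determined by $(D,Z)$.

\emph{Factorization.} Join two units by an edge labelled with a field if both their densities involve that field and their covariates lie in the same patch of it. This graph is a function of $\mathcal D=(D_i,Z_i,X_i)_{i\le n}$, whose law does not depend on $\sigma$.

Different components involve disjoint sets of signs. The mixture density is therefore $\prod_IL_{\sigma,I}$, where $I$ ranges over components and $L_{\sigma,I}$ is the sign average of the product of the densities in $I$. Let $\bar L_I$ be the average of $L_{\sigma,I}$ over the outcomes; it does not depend on $\sigma$. Both are at least $2^{-|I|}$. Given $\mathcal D$, outcomes in different components are independent, with densities $L_{\sigma,I}/\bar L_I$. Squared Hellinger distance is subadditive over products, so
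\begin{equation}\label{eq:comp}
H^2\le E\sum_I4^{|I|}\max_{(Y_i)_{i\in I}}|L_{1,I}-L_{-1,I}|^2 .
\end{equation}

\emph{Trees.} Given the signs, units are independent with covariate density at most $3/2$. By removing leaves one at a time, a specified tree with specified edge labels is present with probability at most the product, over its edges, of $C/(\text{size of the label})$. The number of trees on $N$ of the $n$ units is $\binom nNN^{N-2}\le(3n)^N/N^2$.

\emph{Part (i).} Expand the product defining $L_{\sigma,I}$, so that each unit contributes either $1$ or its perturbation. A term has nonzero sign average only if it contains an even number of perturbations. It survives in $L_{1,I}-L_{-1,I}$ only if an odd number of them contain $\sigma$. It then contains both amplitudes $a$ and $b$. Thus $|L_{1,I}-L_{-1,I}|\le C^{|I|}ab$, and the difference vanishes if $|I|=1$. Every component has a spanning tree, so \eqref{eq:comp} gives
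\[
H^2\le(ab)^2\sum_{N\ge2}C^Nn^NK^{-(N-1)}.
\]
This proves (i) for large $C_1$.

\emph{Part (ii).} Call a unit of type $A$, $AB$ or $B$ according to the fields in its density. In the expansion, each unit now contributes either $1$ or its summand at one scale $\nu$. A nonzero sign average requires every sign to occur an even number of times. Hence, at each scale, the numbers of contributing units of the three types have the same parity.

Only one type carries $\sigma$. So in a term that survives in the difference, all three numbers are odd at some scale $\nu$. Then $I$ contains all three types, a type-$A$ unit with an $A_\nu$-edge, and a type-$B$ unit with a $B_\nu$-edge. Let $\iota_\nu(I)$ indicate this event. The terms in which three given units, one of each type, contribute at scale $\nu$ have total absolute value at most $C\theta(3/2)^{|I|}$. Summing over at most $|I|^3$ triples and using \eqref{eq:comp},
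\begin{equation}\label{eq:three}
H^2\le\theta^2\sum_{N\ge3}C^N\,E\sum_{|I|=N}\Big(\sum_\nu\iota_\nu(I)\Big)^2 .
\end{equation}

Suppose $N=3$ and $\iota_\nu(I)=\iota_{\nu'}(I)=1$. The type-$AB$ unit must share both its $A_\nu$-patch and its $A_{\nu'}$-patch with the type-$A$ unit. It must also share both its $B_\nu$-patch and its $B_{\nu'}$-patch with the type-$B$ unit. For a given triple this has probability at most $C/\{\max(K_\nu,K_{\nu'})\max(k_\nu,k_{\nu'})\}$. The term $N=3$ therefore obeys the claimed bound.

For $N\ge4$, use $(\sum_\nu\iota_\nu)^2\le M\sum_\nu\iota_\nu$. If $\iota_\nu(I)=1$, the two edges in its definition join different pairs, because a type-$A$ unit has no $B_\nu$-edge. They therefore extend to a spanning tree of $I$. In a given tree there are at most $N^2$ choices of these two edges, and $(2M)^{N-3}$ choices of the other labels. The terms $N\ge4$ of \eqref{eq:three} thus sum to at most
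\[
\theta^2\sum_\nu\frac{n^3}{K_\nu k_\nu}\cdot M\sum_{N\ge4}C^N\Big(\frac{Mn}{K_*}\Big)^{N-3}.
\]
For large $C_1$, the factor $M\sum_{N\ge4}(\cdots)$ is at most one. What remains is the diagonal part of the claimed bound.
\end{proof}

\subsection{Proof of Theorems~\ref{t:cells} and~\ref{t:stag}}\label{app:cells}

When $T=1$, every law in $\cP_{K,k}$ satisfies Assumption~\ref{a:st} by \eqref{eq:bayes}, and the laws constructed below lie in $\cP_{K,k}$. We can therefore treat the two theorems together.

\emph{Lower bound.} Set $Y_0=\dots=Y_{T-1}=0$ and $Y_T=Y$. Give every unit a label $G^*\in\{1,\dots,T\}$, equal to $G$ when $D=1$, and apply Appendix~\ref{app:priors} with $(G^*,W)$ in place of $W$. Discarding the labels of untreated units can only reduce $H$.

To construct $A$, split the $TK$ values of $(G^*,W)$ into pairs, and let $\varphi_\lambda$ take the values $1$ and $-1$ on pair $\lambda$. To construct $B$, do the same with the values of $V$ within each value of $W$. These fields have sizes $TK$ and $k$, with $C_0=2$, and satisfy \eqref{eq:orth}. Since $B$ does not depend on $G^*$, neither does $m$. Hence $\Gamma$ equals the value of $\gamma$ in the table, and Assumption~\ref{a:st} holds.

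Let $c_0>0$ be a small constant. If both $TK$ and $k$ are at least $C_1n$, use the joint prior with $M=1$, $a_1=b_1=1/4$ and $c_1=c_0\min\{1,(TKk/n^3)^{1/2}\}$. If exactly one is, call it $K'$ and use the corresponding single-field prior with $a=1/4$ and $b=c_0\min\{1,\sqrt{K'}/n\}$. If neither is, use the parametric bound. In each case Lemma~\ref{l:mix} and \eqref{eq:lecam} give the stated order.

The adjustment prior has $p=1/2$, and the balancing prior has $e=1/2$ and $m=0$. They give the lower bounds with revealed functions.

\emph{Upper bound.} Consider the average of a kernel $\cK$ over all tuples formed from independent i.i.d.\ samples of size $n_0$, one argument from each. By the Hoeffding decomposition, its variance is at most
\begin{equation}\label{eq:hoeff}
\sum_{S\ne\emptyset}n_0^{-|S|}E[\cK_S^2],
\end{equation}
where $\cK_S$ is the conditional mean of $\cK$ given the arguments in $S$. Form $S_g,S_t,S_m$ as in Section~\ref{sec:est}. For $O\in S_g$, $O'\in S_t$ and $O''\in S_m$, use
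\[
\cK=TK\,\one\{(G,W)=(G',W')\}\Big[(Y')^{(G')}-k\,\one\{X'=X''\}\,(Y'')^{(G')}\Big].
\]
Averaging over $O''$ turns the bracket into $(Y')^{(G')}-m_{G'}(X')$. Averaging next over $O'$ gives $\Delta(G,W)$, so the estimator is unbiased. Averaging over $O$ turns the factor before the bracket into a density bounded by $1/\varepsilon$. Averaging over $O'$ alone gives a quantity bounded by $1+\varepsilon^{-2}K\one\{W=W''\}$. Up to constants, $E[\cK_S^2]$ is therefore bounded as follows.
\[
\begin{array}{c|ccccc}
S&\text{singletons}&\{g,t\}&\{g,m\}&\{t,m\}&\{g,t,m\}\\\hline
E[\cK_S^2]&1&TK&K&k&TKk
\end{array}
\]
By \eqref{eq:hoeff}, the variance is $O(n^{-1}(1+TK/n)(1+k/n))$. The zero estimator has squared error at most $4$.

Now let $T=1$. If $p$ is revealed, then $g\propto1/p$ is known and $O$ can be averaged out exactly. If $m$ is revealed, $O''$ can be averaged out exactly. If $e$ is revealed, then $t\propto e/(1-e)$ is known and $O'$ can be averaged out of the second term of $\cK$; the first term does not involve $O''$. The same moment bounds hold for each term separately, and give the remaining claims. \qed

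\subsection{Proof of the lower bounds in Theorem~\ref{t:main}}\label{app:lower}

\emph{Smooth fields.} There is a compactly supported function $\psi$, with mean zero and $r_0+1$ continuous derivatives, such that the functions $2^{i/2}\psi(2^i\cdot-i')$, $i,i'\in\mathbb Z$, are orthonormal \citep{Da}. At one sufficiently fine level, choose $2^q$ of these functions with disjoint supports in $(0,1)$, indexed by $\epsilon\in\{0,1\}^q$. Let $\Psi_\epsilon$ be the tensor power of the $\epsilon$th function, in the dimension of its argument. Let $\chi$ be smooth and zero outside $(-1,1)$, with $\sum_{i\in\mathbb Z}\chi(\cdot-i)^2=1$. Define
\begin{align*}
A^{(j)}(w)&=\sum_{\lambda\in\{0,\dots,2^j-1\}^q}\xi_\lambda\Psi_0(2^jw-\lambda),\\
B^{(l)}(w,v)&=\sum_{\lambda\in\{0,\dots,2^l\}^q}\ \sum_{\lambda'\in\{0,\dots,2^l-1\}^{d-q}}\xi_{\lambda,\lambda'}\prod_{i=1}^q\chi(2^lw_i-\lambda_i)\ \Psi_{\lambda\bmod2}(2^lv-\lambda').
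\end{align*}
Two summands of $B^{(l)}$ are separated in $v$ unless they have the same $\lambda'$ and the same parity of $\lambda$. In that case they are separated in $w$. Thus $A^{(j)}$ and $B^{(l)}$ are sign fields of sizes $2^{qj}$ and $2^{dl}$, with a fixed $C_0$. Wavelet orthogonality and the identity for $\chi$ give \eqref{eq:orth} whenever the levels $j$ are distinct and the levels $l$ are distinct.

We use the following bound for $\tau\in\{\alpha,\beta,\zeta,\delta\}$. Suppose the integers $i_\nu\ge0$ are distinct, and the derivatives of $F_\nu$ of each order $0\le i\le\lfloor\tau\rfloor+1$ are bounded by $c\,2^{i_\nu(i-\tau)}$. Then
\begin{equation}\label{eq:lac}
\Big\|\sum_\nu F_\nu\Big\|_{C^\tau}\lesssim c .
\end{equation}
Indeed, on a cube $I$, replace $F_\nu$ by its Taylor polynomial if $2^{-i_\nu}\ge|I|$, and by zero otherwise. The errors form two geometric series, each $O(c|I|^\tau)$.

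Suppose that $\|F_g\|_{C^\zeta}$, $\|F_t\|_{C^\alpha}$, $\|F_m\|_{C^\beta}$ and $\|\Delta\|_{C^\delta}$ are $O(c_0)$. Expanding \eqref{eq:nuis} in a geometric series shows that $p$ and $e$ are within $O(c_0)$ of $1/2$ in their norms. For a small constant $c_0$, the law then lies in $\cP^u$.

\emph{The pairwise terms.} If $\rho_1<1/2$, use the adjustment prior with $B=B^{(l)}$, $2^{-(\alpha+\beta)l}\asymp n^{-\rho_1}$, $a=c_02^{-\alpha l}$ and $b=c_02^{-\beta l}$. Here $\Delta$ is constant, and the laws lie in $\cP^u$ by \eqref{eq:lac}. The field has size $\asymp n^{\rho_1\Lambda_1}=n^{2-2\rho_1}\gg n$. Lemma~\ref{l:mix}(i) gives $H^2\lesssim c_0^4$, so $R_n\gtrsim n^{-\rho_1}$, even if $p$ is revealed.

If $\rho_2<1/2$, use the balancing prior with $A=A^{(j)}$, $2^{-(\zeta+\delta)j}\asymp n^{-\rho_2}$, $a=c_02^{-\zeta j}$ and $b=c_02^{-\delta j}$. The same calculation gives $R_n\gtrsim n^{-\rho_2}$, even if $e$ and $m$ are revealed. An exponent $\rho_i\ge1/2$ is covered by the parametric bound.

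\emph{The third-order term.} This term is dominated by the others unless $\rho_3\le\min(\rho_1,\rho_2)$, with strict inequality when the indices are not critical. Assume this condition.

For critical indices, $qj+dl\le(d/\ahi)\phi(j,l)$, with equality exactly when $j\ge l$. Hence $\Lambda=d/\ahi$, and the maximizers of \eqref{eq:LP} form the nondegenerate segment
\[
\phi(j,l)=1,\qquad 1/(\zeta+\alpha+\beta)\le j\le1/(\zeta+\delta').
\]
Let $(j^*,l^*)$ be its midpoint. For other indices, let $(j^*,l^*)$ be any maximizer.

In both cases $\phi(j^*,l^*)=1$, since otherwise $l^*$ could be increased. Also $qj^*\le\Lambda_2$ and $dl^*\le\Lambda_1$, both strictly in the critical case. The inequality $\rho_3\le\rho_i$ is equivalent to $\rho_3\Lambda_i\le2-2\rho_3$. So $\rho_3qj^*$ and $\rho_3dl^*$ are both strictly less than $2-2\rho_3$. Their sum is $\rho_3\Lambda=3-2\rho_3$, which yields
\begin{equation}\label{eq:sparse}
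\rho_3qj^*>1,\qquad\rho_3dl^*>1 .
\end{equation}

Let $M=\lceil c_*\log n\rceil$ in the critical case, with $c_*>0$ small, and $M=1$ otherwise. For $1\le\nu\le M$ set
\[
u=\frac{\log_2(Mn^3)}{2+\Lambda},\qquad j_\nu=\lfloor uj^*\rfloor+(\nu-1)d,\qquad l_\nu=\lfloor ul^*\rfloor-(\nu-1)q .
\]
Take $A_\nu=A^{(j_\nu)}$ and $B_\nu=B^{(l_\nu)}$. By \eqref{eq:sparse}, for small $c_*$ and large $n$ all field sizes exceed $n^{1+c}$ for some $c>0$. Moreover,
\begin{equation}\label{eq:scales}
(\zeta+\delta)j_\nu\le u,\qquad\phi(j_\nu,l_\nu)=u+O(1),\qquad qj_\nu+dl_\nu=\Lambda u+O(1).
\end{equation}
In the critical case, the first relation uses $(\zeta+\delta)j^*<1$. The second uses $j_\nu\ge l_\nu$ and $(\zeta+\alo)d=\ahi q$.

Use the joint prior with
\[
a_\nu=c_02^{-\zeta j_\nu},\qquad b_\nu=c_02^{-\alo\max(j_\nu,l_\nu)},\qquad c_\nu=c_02^{-\ahi l_\nu}.
\]
Interchange $F_t$ and $F_m$ if $\beta<\alpha$, so that the rougher function carries the products $A_\nu B_\nu$. By \eqref{eq:scales}, $a_\nu b_\nu c_\nu\asymp c_0^32^{-u}$ and $b_\nu c_\nu\lesssim c_0^22^{-\delta j_\nu}$. Thus \eqref{eq:lac} applies to each of $F_g,F_t,F_m,\Delta$, and the laws lie in $\cP^u$. Lemma~\ref{l:mix}(ii) gives
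\[
H^2\lesssim c_0^6\,n^32^{-2u}\sum_{\nu,\nu'}2^{-\Lambda u-qd|\nu-\nu'|}\lesssim c_0^6\,Mn^32^{-(2+\Lambda)u}=c_0^6 .
\]
For small $c_0$, \eqref{eq:lecam} yields $R_n(\cP^u)\gtrsim M2^{-u}=M^{(1+\Lambda)/(2+\Lambda)}n^{-\rho_3}$, as required. \qed

\subsection{Proof of Proposition~\ref{p:risk}}\label{app:risk}

By \eqref{eq:bayes} and Assumption~\ref{a:de}, $\|g\|_{C^\zeta}$ and $\|t\|_{C^\alpha}$ are bounded uniformly over $\cP$.

\emph{Pilots.} Each pilot uses its own sample from the relevant stratum. After it is computed, it is projected in $L^2$ onto the set of functions satisfying the corresponding bounds in Assumption~\ref{a:sm} or~\ref{a:de}. That set is closed and convex and contains the true function, so the projection does not increase the error.

Piecewise polynomial density estimators of degree $\lfloor s\rfloor$ give $E\|\tilde f_i-f_i\|_2^2\lesssim n^{-2s/(2s+d)}$. Put $\eta=\frac12\min(1,\alpha,\beta,\delta)$. For a bounded response and an $\eta$-H\"older regression function, averaging within cubes of side $\asymp n^{-1/(2d)}$ has mean integrated squared error $O(n^{-\eta/d})$. Obtain $\tilde m$ in this way. Then obtain $\tilde\Delta$ by regressing $Y-\tilde m(X)$ on $W$ in the same way. The latter regression function is $\Delta+\int t(m-\tilde m)\,dv$, which is $\eta$-H\"older and within $O(\|\tilde m-m\|_2)$ of $\Delta$ in $L^2$. Both pilots therefore have mean squared error $O(n^{-\eta/d})$. Since $s\ge d^2/(2\eta)$, independence of the samples gives
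\begin{equation}\label{eq:pilot}
E\big(\|\tilde f_1-f_1\|_2\|\tilde\Delta-\Delta\|_2+\|\tilde f_0-f_0\|_2\|\tilde m-m\|_2\big)^2\lesssim n^{-1}.
\end{equation}

From now on, condition on the pilots. Write $m'=m-\tilde m$, $\Delta'=\Delta-\tilde\Delta$ and $\mu'=E[\tilde Y\mid D=Z=1,W]$, so that $\Delta'=\mu'-\int tm'\,dv$. The means of $\hat g,\hat\mu,\hat t,\hat m$ have densities
\[
g,\qquad\mu^*=\mu'f_1/\tilde f_1,\qquad t^*=tf_1/\tilde f_1,\qquad m^*=m'f_0/\tilde f_0 .
\]
The norms $\|\mu^*\|_\infty$, $\|t^*\|_{C^\alpha}$ and $\|m^*\|_{C^\beta}$ are uniformly bounded.

The projections $U_j$ and $Q_l$ are uniformly bounded on $L^\infty$, and their kernels are $O(2^{qj})$ and $O(2^{dl})$ on the diagonal. For $\tau<r_0+1$, they approximate functions in a $C^\tau$ ball with uniform errors $O(2^{-\tau j})$ and $O(2^{-\tau l})$. These facts follow by rescaling each cube to the unit cube.

\emph{Bias.} Put $\Delta^*=\mu^*-\int t^*m^*dv$ and $\cE_l=\int(t^*-Q_lt^*)(m^*-Q_lm^*)\,dv$. Since $S_g,S_t,S_m$ are independent, the conditional bias of \eqref{eq:est} is exactly
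\begin{equation}\label{eq:bias}
\langle U_Jg,\Delta^*-\Delta'\rangle-\langle g-U_Jg,\Delta'-U_J\Delta'\rangle+\sum_{j=0}^J\langle\Pi_jg,\Pi_j\cE_{l_j}\rangle .
\end{equation}
We have $\Delta^*=(f_1/\tilde f_1)\{\Delta'-\int tm'(f_0/\tilde f_0-1)\,dv\}$. By Cauchy--Schwarz and \eqref{eq:pilot}, the first term of \eqref{eq:bias} has second moment $O(1/n)$. The second term is $O(2^{-(\zeta+\delta)J})$. For the third, we claim that
\begin{equation}\label{eq:key}
\|\Pi_j\cE_l\|_\infty\lesssim2^{-\alo\max(j,l)-\ahi l}.
\end{equation}
If $j\le l$, this follows from $\|\cE_l\|_\infty\lesssim2^{-(\alpha+\beta)l}$.

If $j>l$, fix a dyadic cube of side $2^{-(j-1)}$ in $[0,1]^d$. Both $Q_lt^*$ and $Q_lm^*$ are polynomials on it. So on this cube
\[
t^*-Q_lt^*=\pi_1+O(2^{-\alpha j}),\qquad m^*-Q_lm^*=\pi_2+O(2^{-\beta j}),
\]
where $\pi_1,\pi_2$ have degree at most $r_0$, $|\pi_1|\lesssim2^{-\alpha l}$ and $|\pi_2|\lesssim2^{-\beta l}$. The product of the two residuals is $\pi_1\pi_2+O(2^{-\alpha j-\beta l}+2^{-\alpha l-\beta j})$. Integrating the pieces $\pi_1\pi_2$ over $v$ gives a function in the range of $U_{j-1}$, which $\Pi_j$ annihilates. This proves \eqref{eq:key}.

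Since $\|\Pi_jg\|_\infty\lesssim2^{-\zeta j}$, the third term of \eqref{eq:bias} is $O(\sum_j2^{-\phi(j,l_j)})$.

\emph{Variance.} By \eqref{eq:hoeff}, the first two terms of \eqref{eq:est} have variance $O(n^{-1}+2^{qJ}n^{-2})$. Up to bounded weights, the last term averages the kernel
\[
\cK(w,x',x'')=\sum_{j=0}^J\cB_{l_j}\big(\Pi_j(w,\cdot)\big)(x',x'').
\]
The sampling densities are bounded. It is therefore enough to bound the Lebesgue $L^2$ norm of $\cK_S$, now obtained by integrating the arguments outside $S$ against $g,t^*,m^*$. The operator $\cB_l(F)$ is self-adjoint and satisfies
\[
\|\cB_l(F)f\|_2\lesssim\|F\|_2\|f\|_\infty,\qquad
\|\cB_l(F)\|_{\mathrm{HS}}\le3\|FQ_l\|_{\mathrm{HS}}\lesssim2^{dl/2}\|F\|_2,
\]
where HS denotes the Hilbert--Schmidt norm. Also $\int\|\Pi_j(w,\cdot)\|_2^2\,dw\lesssim2^{qj}$. We obtain the following bounds.
\begin{itemize}
\item For $S=\{t\}$ or $\{m\}$, $\|\cK_S\|_2\lesssim\sum_j\|\Pi_jg\|_2\lesssim1$.
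\item For $S=\{g\}$, $\cK_S=U_J\int t^*m^*dv-\sum_j\Pi_j\cE_{l_j}$, which is bounded by \eqref{eq:key}.
\item For $S=\{t,m\}$, $\|\cK_S\|_2\lesssim\sum_j2^{-\zeta j+dl_j/2}\lesssim\max_j2^{dl_j/2}$.
\item For $S=\{g,t\}$ or $\{g,m\}$, $\|\cK_S\|_2\lesssim\sum_j2^{qj/2}\lesssim2^{qJ/2}$.
\item For $S=\{g,t,m\}$, the $j$th summand, as a function of $w$, lies in the range of $\Pi_j$. The summands are therefore orthogonal, and $\|\cK\|_2^2\lesssim\sum_j2^{qj+dl_j}$.
\end{itemize}
Inserting these bounds in \eqref{eq:hoeff} completes the proof. \qed

\subsection{Proof of the upper bounds in Theorem~\ref{t:main}}\label{app:upper}

Write $r=r_n$ and $u=\log_2(1/r)\asymp\log n$. The definition of $r_n$ gives
\begin{equation}\label{eq:budget}
n^{-2}r^{-\Lambda_1}\le r^2,\qquad n^{-2}r^{-\Lambda_2}\le r^2,\qquad n^{-3}r^{-\Lambda}(\log n)^{\kappa(2+\Lambda)}\le r^2 .
\end{equation}
Take $J=\lfloor u/(\zeta+\delta)\rfloor$, and keep every $l_j$ at most $\bar l=\lceil u/(\alpha+\beta)\rceil$. Then all terms of Proposition~\ref{p:risk}, apart from the two sums, are $O(r)$.

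If $\phi(j,0)>u$, set $l_j=0$. These indices contribute $O(r)$ to $\sum_j2^{-\phi(j,l_j)}$ and $O(r^{-\Lambda_2})$ to $\sum_j2^{qj+dl_j}$, which suffices by \eqref{eq:budget}.

For the other $j\le J$, let $y_j\ge0$ solve $\phi(j,y_j)=u$. The point $(j,y_j)/u$ is feasible in \eqref{eq:LP}, so $\omega_j=\Lambda u-qj-dy_j\ge0$. For numbers $z_j\ge0$ to be chosen, set $l_j=\min(\bar l,\lceil y_j+z_j\rceil)$. Then
\begin{equation}\label{eq:tune}
2^{-\phi(j,l_j)}\le r\,(2^{-\zeta j}+2^{-\ahi z_j}),\qquad 2^{qj+dl_j}\lesssim r^{-\Lambda}2^{dz_j-\omega_j}.
\end{equation}
On $j\le u/(\zeta+\alpha+\beta)$, the sequence $\omega_j$ is affine with slope $\zeta\Lambda_1-q$. On the remaining range it is affine with slope $(\zeta+\alo)d/\ahi-q$. That range is empty if $\delta\ge\alpha+\beta$.

Suppose first that $\zeta\Lambda_1\ne q$ and the indices are not critical. Every slope that occurs is then nonzero, so $\sum_j2^{-c\omega_j}=O(1)$ for each fixed $c>0$. With $z_j=\omega_j/(2d)$, the bounds \eqref{eq:tune} sum to $O(r)$ and $O(r^{-\Lambda})$. By \eqref{eq:budget}, the risk is $O(r)$.

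Otherwise take $z_j=(\log_2u)/\ahi$. The two sums are $O(r)$ and $O(r^{-\Lambda}u^{1+d/\ahi})$. If the indices are critical, then $1+d/\ahi=1+\Lambda=\kappa(2+\Lambda)$, and the last inequality in \eqref{eq:budget} applies. If $\zeta\Lambda_1=q$, then $qj+dl\le\Lambda_1\phi(j,l)$, so $\Lambda=\Lambda_1$. The first inequality in \eqref{eq:budget} then applies, because $u^{1+d/\ahi}=O(n)$. This proves $R_n(\cP)\lesssim r_n$.

Finally, consider revealed functions over $\cP^u$, and take $\tilde f_0=\tilde f_1=1$ and $\tilde m=\tilde\Delta=0$. If $p$ is revealed, replace $\hat g$ by the known density $g$. All variance terms with $g\in S$ disappear. A large $J$ and a common $l_j$ with $2^{-(\alpha+\beta)l_j}\asymp n^{-\rho_1}$ give the rate $n^{-1/2}+n^{-\rho_1}$. If $e$ or $m$ is revealed, replace $\hat t$ by $t$ or $\hat m$ by $m$, respectively. All variance terms with $\{t,m\}\subset S$ disappear. Large $l_j$ and $2^{-(\zeta+\delta)J}\asymp n^{-\rho_2}$ give the rate $n^{-1/2}+n^{-\rho_2}$. \qed

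\end{document}
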